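# An $\mathcal O(1/k^2)$ pointwise bound, outside finitely many windows, for large-step Hybrid Proximal Extragradient methods on definable monotone problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

The classical pointwise bound for the Hybrid Proximal Extragradient method is sharp, but the instance attaining it changes with the tolerance. We ask at how many scales of accuracy one instance can be slow. We consider solvable monotone inclusions in $\mathbb R^n$ from a family definable in an o-minimal structure, and step-sizes obeying a two-sided large-step condition. For all relative tolerances outside a bounded number of windows $[a^2,a]$, the iteration count is at most a constant times the square root of the classical bound. The constant and the number of windows depend on the family and on the method, but not on the data of the instance. In a semialgebraic family with $m$ parameters, $m+n+2$ wider windows $[a^C,a]$ suffice, and some planar families need $m$. We apply this to the primal-dual interior point method of Sicre and Svaiter. Outside the windows, and up to an additive logarithmic number of iterations, its pointwise residual is $\mathcal O(1/k^2)$ and its complementarity gap is $\mathcal O(1/k^3)$.

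**keywords.** hybrid proximal extragradient, interior point methods, monotone complementarity problem, o-minimal structure, complexity.

**AMS subject classification.** 90C60, 90C33, 90C51, 47H05, 03C64, 14P10.

## Introduction

A worst-case bound is called sharp when, for every tolerance, some instance attains it. A user holds one instance and tightens the tolerance. Sharpness does not say whether this user meets the worst case once, a few times, or at every new digit.

The Hybrid Proximal Extragradient (HPE) method was introduced by Solodov and Svaiter [18], and its complexity was analyzed by Monteiro and Svaiter [14, 15]. Sicre and Svaiter [17] turned an under-relaxed, large-step version of it into a primal-dual interior point method for monotone complementarity problems with Lipschitz Jacobian. Their method solves one linear system per iteration. Its pointwise residual is $\mathcal O(1/k)$, while its complementarity gap and ergodic residuals are $\mathcal O(1/k^{3/2})$. These estimates all come from the square summability of the steps, by which a step of relative length $\delta$ occurs within $\mathcal O(\delta^{-2})$ iterations.

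For the proximal point method this argument goes back to Brézis and Lions [3]. It is sharp on planar rotations [7], and on a fixed instance it can be refined by a little-$o$ factor [5]. Spectra of linear rotations are studied further in [8]. For semialgebraic and definable operators, rates follow from error bounds [2, 13], with constants that depend on the data. One can also change the method. Acceleration gives the proximal point method an $\mathcal O(1/k)$ residual [10], and recent second-order methods reach the optimal exponent $5/2$ [9, 20, 21]. Those bounds are dimension-free, and our second-order bound does not compete with them. Our subject is the unmodified methods.

A slow rotation delays the HPE method only for tolerances in a window of the form $[a^2,a]$, so one expects few windows for a linear operator. A nonlinear operator could rotate at a new frequency at every scale. We show that it needs a new real parameter each time. For solvable inclusions in $\mathbb R^n$ and the step-size rule (2) below, our results are the following.

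- In a definable family, the bound $\mathcal O(\delta^{-2})$ improves to $\mathcal O(\delta^{-1})$ outside a bounded number of windows $[a^2,a]$ (Theorem 4.2). Only the location of the windows depends on the data, and it does not depend on the errors made by the method.
- In a semialgebraic family with $m$ parameters, $m+n+2$ windows $[a^C,a]$ suffice. The number of windows $[a^2,a]$ has an explicit bound, which is $\mathcal O(n^4)$ for linear complementarity problems (Theorem 5.1).
- In the plane, $m$ parameters can produce $m$ windows. Without definability there can be infinitely many (Theorem 5.2).
- For the method of [17] on a definable family, outside the windows and up to a logarithmic term, the pointwise exponents $1$ and $3/2$ become $2$ and $3$ (Theorem 6.1).

The constant in $\mathcal O(\delta^{-1})$ is not explicit, and it depends on the dimension.

Several ideas are borrowed. Selecting a definable curve of worst points is Kurdyka's technique [12]; see also [4]. Comparing two discretizations of a monotone evolution is in the spirit of Kobayashi [11]. Bounding the number of critical scales independently of the data recalls Vavasis and Ye [19]. Lemma A.1 is a version of the classical Liouville argument for algebraic independence, and it plays the role that Goemans' lemma plays in [16].

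Section 1 fixes the setting. Section 2 shows that a slow orbit contains an almost undamped rotation, and that monotonicity restricts how such rotations can vary. Section 3 bounds their periods for definable operators. Section 4 derives the complexity estimate, Section 5 counts the windows, and Section 6 treats the interior point method.

## 1 Large-step sequences and definable families

For a maximal monotone $T:\mathbb R^n\rightrightarrows\mathbb R^n$, we write $v\in T^{[\varepsilon]}(x)$ if $\langle x-y,v-u\rangle\ge-\varepsilon$ whenever $u\in T(y)$. Fix $p\ge1$, $0\le\sigma<1$ and $\varrho\ge1$. A *large-step sequence* with constant $c>0$ is a finite or infinite sequence such that, with $\ell_k=\|x_k-z_{k-1}\|$,

$$
v_k\in T^{[\varepsilon_k]}(x_k),\quad \|\lambda_kv_k+x_k-z_{k-1}\|^2+2\lambda_k\varepsilon_k\le\sigma^2\ell_k^2,\quad z_k=z_{k-1}-t_k\lambda_kv_k, \tag{1}
$$

where $\varepsilon_k\ge0$, $0<t_k\le1$ and

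$$
c\le\lambda_k\ell_k^{\,p-1}\le\varrho c. \tag{2}
$$

The case $p=1$ covers fixed step-size methods. The case $p=2$ is the large-step condition of [15, 17], required here on both sides.

Let $0\in T(x^*)$, $\|z_0-x^*\|\le d$, and let $\hat x_k=(I+\lambda_kT)^{-1}z_{k-1}$ be the point on Minty's path. By [17, Lemma 2.5 and Proposition 3.1],

$$
\lambda_k\|v_k\|\le2\ell_k,\qquad (1-\sigma)\ell_k\le\|\hat x_k-z_{k-1}\|\le2\ell_k,\qquad \ell_k\le \frac d{1-\sigma}, \tag{3}
$$

$$
\|z_k-x^*\|^2\le\|z_{k-1}-x^*\|^2-(1-\sigma^2)t_k\ell_k^2 .
$$

Let $k(\delta)$ be the first index with $\ell_k\le\delta d$, or $\infty$ if there is none. At this index, $\|v_k\|\le2(\delta d)^p/c$ and $\varepsilon_k\le(\delta d)^{p+1}/c$. Define

$$
N(\delta)=\sum_{k<k(\delta)}t_k .
$$

The classical pointwise estimate is

$$
N(\delta)\le\frac1{(1-\sigma^2)\delta^2}. \tag{4}
$$

A *window* is an interval $[a^2,a]$ with $0<a<1$.

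Fix an o-minimal expansion of the real field [6]. The semialgebraic sets form one, and there is a larger one containing the exponential function. A family $(T_\theta)_{\theta\in\Theta}$, $\Theta\subset\mathbb R^m$, is *definable* if the set $\{(\theta,x,v)\mid \theta\in\Theta,\ v\in T_\theta(x)\}$ is definable. We use three standard facts from [6].

**o.1)** In a definable family of subsets of $\mathbb R$, the number of connected components is bounded.

**o.2)** A definable family of non-empty sets has a definable selection.

**o.3)** In a definable family of real functions of one variable, each domain splits into a bounded number of points and intervals on which the function is monotone.

By o.3), on any interval in its domain, the total variation of such a function is at most a fixed multiple of its oscillation. The same holds for its logarithm if the function is positive.

## 2 Vortices

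In this section $B$ is the closed unit ball of $\mathbb R^n$, and $G:\mathbb R^n\to\mathbb R^n$ satisfies $G0=0$ and

$$
q(x,x'):=\langle x-x',Gx-Gx'\rangle\ge\|Gx-Gx'\|^2 .
$$

An *orbit* is a sequence $y_{i+1}=y_i-u_i$, with $u_i=Gy_i$ and $y_0\in B$. Expanding the square gives

$$
\|y_{i+1}-y_{j+1}\|^2\le\|y_i-y_j\|^2-q(y_i,y_j). \tag{5}
$$

Since $I-G$ is nonexpansive, orbits stay in $B$ and $\|u_i\|$ is nonincreasing. Set $\kappa=1/(4000(n+1)^3)$.

**Definition 2.1.** *Let $0<g\le1$, $1\le\tau\le10/g$ and $\psi>0$. A $(g,\tau,\psi)$-vortex is a triple $x_0,x_1,x_2\in B$ such that*

$$
\|Gx_i\|\le g,\qquad \|x_i-x_0\|\le g\tau,\qquad |\langle x_2-x_0,Gx_1-Gx_0\rangle|\ge\kappa g^2\tau,
$$

$$
\eta:=\sum_{i<j}q(x_i,x_j)\le \frac{g^3\tau^2}{\psi}.
$$

The model is a rotation with speed $g$ and period about $\tau$, which travels a distance $\psi$ before it is damped. In a vortex we have $\|Gx_1-Gx_0\|\ge\kappa g$. Hence $\eta\ge\kappa^2g^2$ and

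$$
\kappa^2\psi\le g\tau^2 . \tag{6}
$$

Let $\psi(g,\tau)$ be the supremum of those $\psi$ for which a $(g,\tau,\psi)$-vortex exists, and $0$ if there is none. Define

$$
\psi_j(g)=\sup_{2^j\le\tau<2^{j+1}}\psi(g,\tau),\qquad \Psi(g)=\sum_{j\ge0}\psi_j(g).
$$

We first show that only vortices can keep an orbit from slowing down.

**Proposition 2.2.** *If an orbit has $\|u_0\|\le g\le1$, then $\|u_k\|<g/2$ for some $k\le\kappa^{-2}(1+6\Psi(g)/g)$.*

*Proof.* For an integer $1\le s\le10/g$, let

$$
Q(s)=\min\Big\{\frac{g^3\tau^2}{3\psi(g,\tau)}\ \Big|\ \tau\in\mathbb N,\ s\le\tau\le10/g\Big\}\in(0,\infty].
$$

Call the pair $(i,i+s)$ *heavy* if $q(y_i,y_{i+s})\ge Q(s)$. Suppose that $i\le j<l\le i+10/g$ and that none of $(i,j)$, $(i,l)$, $(j,l)$ is heavy. Since $Q$ is nondecreasing, the triple $(y_i,y_j,y_l)$ has $\eta<3Q(l-i)$. By the definition of $\psi(g,l-i)$, it must violate the third condition in Definition 2.1. Thus

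$$
|\langle y_l-y_i,u_j-u_i\rangle|<\kappa g^2(l-i). \tag{7}
$$

Define

$$
w_i=\frac{\|u_{i+1}-u_i\|^2}{g^2}+\sum_{s:\ (i,i+s)\text{ heavy}}\frac1s .
$$

By (5), $\sum_iq(y_i,y_{i+s})\le g^2s^2$. Therefore the first terms of the $w_i$ sum to at most $1$, and at most $g^2s^2/Q(s)$ pairs with lag $s$ are heavy. Hence

$$
\sum_iw_i\le1+\sum_s\frac{g^2s}{Q(s)}\le1+\frac3g\sum_j\frac{\psi_j(g)}{4^j}\sum_{s<2^{j+1}}s\le1+\frac{6\Psi(g)}g .
$$

Let $k\ge0$ maximize $\sum_{i<k}w_i-\kappa^2k$. Then $k$ satisfies the stated bound, and

$$
w_k+\dots+w_{k+s-1}\le\kappa^2s\qquad(s\ge1). \tag{8}
$$

Let $A_s=(y_k-y_{k+s})/s$, which is the mean of $u_k,\dots,u_{k+s-1}$, and let $S=\lceil8/g\rceil\le9/g$. We claim that

$$
|\langle A_\tau,A_s-u_k\rangle|\le15\kappa g^2\qquad(1\le s\le\tau\le S). \tag{9}
$$

Choose $j$ uniformly in $\{k,\dots,k+s-1\}$. Independently, choose $l$ uniformly among the integers in $[k+\tau,k+(1+\kappa)\tau]$, of which there are at least $\kappa\tau$. At most $Rw_i$ heavy pairs start at $i$ and have lag at most $R$. By (8), the pairs $(k,j)$, $(k,l)$, $(j,l)$ are therefore heavy with probabilities at most $\kappa^2$, $2\kappa$, $2\kappa$.

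The quantity $|\langle A_{l-k},u_j-u_k\rangle|$ is always at most $2g^2$. By (7), it is at most $\kappa g^2$ when no pair is heavy. So its mean is at most $11\kappa g^2$. Since $\|A_{l-k}-A_\tau\|\le2\kappa g$ and the mean of $u_j$ is $A_s$, (9) follows.

By (8) and the Cauchy–Schwarz inequality, $\sum_{i=k}^{k+s-1}\|u_{i+1}-u_i\|\le\kappa gs$. Hence

$$
\|A_{s+1}-A_s\|=\frac{\|u_{k+s}-A_s\|}{s+1}\le\kappa g\le\gamma:=\frac g{8(n+1)} .
$$

Suppose that $\|A_1\|=\|u_k\|\ge g/2$. We also have $\|A_S\|\le2/S\le g/4$. So there are $1=s_0<\dots<s_{n+1}\le S$ such that $\|A_s\|$ drops by an amount in $[\gamma,2\gamma]$ from each $s_{i-1}$ to $s_i$. The vectors $E_i=A_{s_{i-1}}-A_{s_i}$ have norms at least $\gamma$, and (9) gives $|\langle E_i,E_j\rangle|\le60\kappa g^2$ for $i\ne j$. Since $60n\kappa g^2<\gamma^2$, their Gram matrix is strictly diagonally dominant. This gives $n+1$ independent vectors in $\mathbb R^n$, a contradiction. □

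Next we show that two vortices with different periods must differ in position or in shape. The *center* of a vortex is $X=(x_0+x_1+x_2)/3$. Its *shape* is $Z=(a_1,a_2,b_0,b_1,b_2)\in B^5$, where

$$
a_i=\frac{x_i-x_0}{g\tau},\qquad b_i=\frac{Gx_i}g .
$$

The distance between two shapes is the largest of the distances between corresponding components.

**Lemma 2.3.** *Suppose that $h=40g\tau/(\kappa\psi)\le1$ and $\tau'=(1+h)\tau$. Consider a $(g,\tau,\psi)$-vortex and a $(g',\tau',\psi)$-vortex, with $\chi=|\log(g'/g)|\le\log2$. If $\xi$ is the distance between their centers and $\zeta$ is the distance between their shapes, then*

$$
h\le\frac{54}\kappa\Big(\zeta+\sqrt{\xi(\zeta+\chi)/\psi}\Big).
$$

*Proof.* Primes refer to the second vortex. Let

$$
Y=\langle x_2-x_0,Gx_1'-Gx_0'\rangle+\langle x_1'-x_0',Gx_2-Gx_0\rangle .
$$

Expansion gives $Y=q(x_2,x_0')+q(x_0,x_1')-q(x_2,x_1')-q(x_0,x_0')$. Let $V$ be the mean of the $Gx_i$. Since $q\ge0$,

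$$
|Y|\le\sum_{i,j}q(x_i,x_j')=\eta+\eta'+9\langle X-X',V-V'\rangle\le\eta+\eta'+9\xi g'(\zeta+2\chi).
$$

Put $c_i=b_i-b_0$. The identity for $Y$, applied to two copies of the first vortex, gives

$$
|\langle a_2,c_1\rangle+\langle a_1,c_2\rangle|\le\frac\eta{g^2\tau}\le\frac{g\tau}\psi .
$$

Moreover, $|\langle a_2,c_1\rangle|\ge\kappa$ and

$$
\frac Y{gg'}=(\tau-\tau')\langle a_2,c_1\rangle+\tau'\big(\langle a_2,c_1\rangle+\langle a_1,c_2\rangle\big)+\tau\langle a_2,c_1'-c_1\rangle+\tau'\langle a_1'-a_1,c_2\rangle .
$$

Divide by $\tau$, and use $\tau'\le2\tau$ and $1/2\le g'/g\le2$, to obtain

$$
\kappa h\le\frac{20g\tau}\psi+6\zeta+\frac{18\xi(\zeta+\chi)}{g\tau}.
$$

By the definition of $h$, this reads $\kappa h/2\le6\zeta+720\xi(\zeta+\chi)/(\kappa\psi h)$. One of the two terms on the right is at least $\kappa h/4$, and the lemma follows. □

**Lemma 2.4.** *Suppose that for each $\tau\in[\alpha,\beta]$ we are given a $(g(\tau),\tau,\psi)$-vortex with $40g(\tau)\tau\le\kappa\psi$. Suppose that the center and the shape have total variations at most $A$, and that $\log g$ has total variation at most $J$. Then*

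$$
\log(\beta/\alpha)\le C_1\big(1+\psi^{-1/2}+J/\psi\big),
$$

*where $C_1$ depends only on $n$ and $A$.*

*Proof.* Start from $\tau_0=\alpha$. Put $h_i=40g(\tau_i)\tau_i/(\kappa\psi)$ and $\tau_{i+1}=(1+h_i)\tau_i$, for as long as $\tau_{i+1}\le\beta$. The process stops, because (6) gives $h_i\ge40\kappa/\beta$. Summing over the completed steps, we have $\log(\beta/\alpha)\le1+\sum h_i$.

At most $J/\log2$ steps change $\log g$ by more than $\log 2$, and each of these has $h_i\le400/(\kappa\psi)$. By Lemma 2.3 and the Cauchy–Schwarz inequality, the other steps contribute at most

$$
\frac{54}\kappa\Big(A+\sqrt{A(A+J)/\psi}\Big).
$$

Finally, $\sqrt{J/\psi}\le1+J/\psi$. □

## 3 The periods of a definable operator

Let $(G_\pi)$ be a definable family of maps as in Section 2. For $\Lambda>0$, let $\mathcal P_\pi$ be the set of those $\tau$ for which $G_\pi$ has a $(g,\tau,\Lambda)$-vortex for some $g$. Let $\mathcal A_\pi$ be the set of left endpoints of the components of $\mathcal P_\pi$. By o.1), the cardinality of $\mathcal A_\pi$ is bounded independently of $\pi$ and $\Lambda$.

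**Proposition 3.1.** *There are $\Lambda$ and $C$, depending only on the family, with the following property. Suppose that $g\in(0,1]$ lies in none of the intervals $[\alpha^{-4}/C,\,10/\alpha]$, $\alpha\in\mathcal A_\pi$. Then every orbit of $G_\pi$ with $\|u_0\|\le g$ has $\|u_k\|<g/2$ for some $k\le C/g$.*

*Proof.* First we choose $\Lambda$. By o.2), select for each $\tau\in\mathcal P_\pi$ a speed $g(\tau)$ and a $(g(\tau),\tau,\Lambda)$-vortex, definably in $(\pi,\Lambda,\tau)$. For $\Lambda\ge\kappa^{-2}$ we have $40g(\tau)\tau\le400\le\kappa\Lambda$, and (6) gives $\tau^{-2}\le g(\tau)\le1$.

By o.3), on any $[\alpha,\beta]\subset\mathcal P_\pi$ the center and the shape have variations at most $A$, and $\log g$ has variation at most $A\log\beta$. Here $A$ is independent of $\pi$ and $\Lambda$. Lemma 2.4 gives

$$
\log(\beta/\alpha)\le C_1(2+A\Lambda^{-1}\log\beta).
$$

Fix $\Lambda=\max\{\kappa^{-2},2AC_1\}$. Then $\beta\le e^{4C_1}\alpha^2$. Thus every $\tau\in\mathcal P_\pi$ lies in $[\alpha,e^{4C_1}\alpha^2]$ for some $\alpha\in\mathcal A_\pi$. The speed of a $(g,\tau,\Lambda)$-vortex lies in $[\tau^{-2},10/\tau]$. So, if $C\ge e^{8C_1}$, the hypothesis on $g$ implies that $\psi_j(g)\le\Lambda$ for all $j$.

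It remains to bound $\Psi(g)$. For $0<\psi<\Lambda$, let $\mathcal N(\psi)$ be the number of $j$ with $\psi_j(g)>\psi$. Each of the corresponding intervals $[2^j,2^{j+1})$ contains the period $\tau$ of a $(g,\tau,\psi)$-vortex.

The periods with $\tau>\kappa\psi/(40g)$ are at most $10/g$. Hence they meet at most $2+\log_2^+(400/(\kappa\psi))$ of these intervals.

The remaining periods form a definable family of sets with parameters $(\pi,g,\psi)$, so they have a bounded number of components. Select vortices definably, and apply o.3) and Lemma 2.4 with $J=0$. Each component then has logarithmic length $\mathcal O(1+\psi^{-1/2})$.

Therefore $\mathcal N(\psi)=\mathcal O(1+\psi^{-1/2})$, uniformly in $\pi$ and $g$, and

$$
\Psi(g)=\int_0^\Lambda\mathcal N(\psi)\,d\psi=\mathcal O(1).
$$

The conclusion follows from Proposition 2.2. □

## 4 Pointwise complexity of the large-step HPE method

Let $(T_\theta)$ be a definable family of maximal monotone operators in $\mathbb R^n$. Given a zero $x^*$ of $T_\theta$ and $d,c>0$, put $\beta=d^p/c$ and

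$$
\pi=(\theta,x^*,d,\beta),\qquad T(x)=\beta^{-1}T_\theta(x^*+dx),\qquad G_\pi=I-(I+T)^{-1}. \tag{10}
$$

This is a definable family of maps as in Section 2, with $m+n+2$ parameters. Take $\Lambda$ and $\mathcal A_\pi$ from Section 3.

The substitution $x\mapsto(x-x^*)/d$, $v\mapsto v/\beta$, $\lambda\mapsto\lambda\beta/d$, $\varepsilon\mapsto\varepsilon/(\beta d)$ preserves (1) and $N(\delta)$. It reduces the problem to the operator $T$, with $x^*=0$ and $c=d=1$.

**Proposition 4.1.** *For every $\alpha_0>1$ there is $C$, depending only on the family, $p,\sigma,\varrho$ and $\alpha_0$, with the following property. Every large-step sequence with $\|z_0-x^*\|\le d$ satisfies $N(\delta)\le C/\delta$ for all $\delta\in(0,1)$ outside*

$$
\bigcup_{\alpha\in\mathcal A_\pi,\ \alpha\ge\alpha_0}\big[\alpha^{-10/p},\,\alpha^{-1/(2p)}\big]. \tag{11}
$$

*Proof.* We work with the normalized problem. All constants depend only on the quantities listed in the statement.

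First we estimate $N(\delta)-N(2\delta)$. This difference vanishes if $k=k(2\delta)$ is infinite. Otherwise, consider the orbit of $G_\pi$ starting at $y_0=\hat x_k\in B$. Monotonicity gives $\|G_\pi y\|\le\|w\|$ for $w\in T(y)$. Hence (2) and (3) give

$$
\|y_0-z_{k-1}\|\le4\delta,\qquad \|u_0\|\le2\ell_k/\lambda_k\le2^{p+1}\delta^p .
$$

Interpolate both sequences linearly in a time variable $s\ge0$. The curve $y(s)$ moves from $y_j$ to $y_{j+1}$ during $[j,j+1]$, with velocity $-u_j$. The curve $z(s)$ starts at $z_{k-1}$, and moves from $z_{i-1}$ to $z_i$ during an interval of length $t_i\lambda_i$, with velocity $-v_i$.

On that interval $\|z(s)-x_i\|\le\ell_i$, by (1) and convexity. Write

$$
z-y=(z-x_i)+(x_i-y_{j+1})-(j+1-s)u_j .
$$

Since $u_j\in T(y_{j+1})$ and $v_i\in T^{[\varepsilon_i]}(x_i)$, we obtain

$$
\frac d{ds}\,\frac{\|z-y\|^2}2\le\varepsilon_i-\langle z-x_i,v_i\rangle+(\ell_i+\|v_i\|)\|u_j\| . \tag{12}
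$$

The integral of the first two terms over step $i$ is at most

$$
\frac{t_i}2\big(2\lambda_i\varepsilon_i+\|\lambda_iv_i+x_i-z_{i-1}\|^2-\ell_i^2\big)\le-\frac{1-\sigma^2}2\,t_i\ell_i^2 .
$$

By (2) and (3), $\lambda_i\ge(1-\sigma)^{p-1}$. So the last term in (12) is at most $C_2\ell_i\|u_j\|$. Put $c_0=(1-\sigma^2)/(4C_2\varrho)$, and consider the steps $k\le i<k(\delta)$, which have $\ell_i>\delta$.

- If $\|u_j\|\le c_0\ell_i^p$, this term is at most $(1-\sigma^2)\ell_i^2/(4\lambda_i)$.
- Otherwise $\|u_j\|>c_0\delta^p$ and $\ell_i<(\|u_0\|/c_0)^{1/p}=\mathcal O(\delta)$, so this term is $\mathcal O(\delta^{p+1})$.

Let $K$ be the number of $j$ with $\|u_j\|>c_0\delta^p$. Integrating (12) gives

$$
\frac{1-\sigma^2}4\,\delta^2\big(N(\delta)-N(2\delta)\big)\le8\delta^2+\mathcal O(\delta^{p+1})K .
$$

The speed of the orbit falls from $2^{p+1}\delta^p$ to $c_0\delta^p$ after a bounded number of halvings. Apply Proposition 3.1 to each halving. For small $\delta$ this gives $K=\mathcal O(\delta^{-p})$, unless $\delta^p\in[\alpha^{-4}/C_3,\,C_3/\alpha]$ for some $\alpha\in\mathcal A_\pi$.

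If $\delta$ is small, such an $\alpha$ is large. Hence there is $\delta_0\in(0,1)$ such that every $\delta\le\delta_0$ satisfies one of the following:

- $N(\delta)-N(2\delta)\le C_4/\delta$;
- $\delta\in[\alpha^{-5/p},\alpha^{-1/(2p)}]$ for some $\alpha\in\mathcal A_\pi$ with $\alpha\ge\alpha_0$.

Now take $\delta$ outside (11). Let $\delta'$ be the first of $\delta,2\delta,4\delta,\dots$ that exceeds $\delta_0$ or satisfies the second alternative. Then $N(\delta)\le N(\delta')+2C_4/\delta$. If $\delta'>\delta_0$, (4) bounds $N(\delta')$ by a constant. Otherwise $\delta<\alpha^{-10/p}\le\delta'^2$, and (4) gives $N(\delta')\le1/((1-\sigma^2)\delta)$. □

**Theorem 4.2.** *Let $(T_\theta)$ be a definable family of maximal monotone operators in $\mathbb R^n$. There are $W$, depending only on the family, and $C$, depending also on $p,\sigma,\varrho$, with the following property.*

*For every $\theta$, every zero $x^*$ of $T_\theta$ and all $d,c>0$, there is a union $E$ of at most $W$ windows such that every large-step sequence with constant $c$ and $\|z_0-x^*\|\le d$ satisfies*

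$$
N(\delta)\le C/\delta\qquad\text{for all }\delta\in(0,1)\setminus E .
$$

*Proof.* Apply Proposition 4.1 with $\alpha_0=2$. Each interval in (11) has the form $[a^{20},a]$ and is covered by five windows. The cardinality of $\mathcal A_\pi$ is bounded. □

**Corollary 4.3.** *Let $z_k=(I+\lambda T_\theta)^{-1}z_{k-1}$, and let $z_0$ be at distance $d$ from the non-empty set $T_\theta^{-1}(0)$. Then $\|z_k-z_{k-1}\|\le Cd/k$ for all $k$ outside at most $W$ intervals $[b,b^2]$. The constants $C$ and $W$ depend only on the definable family.*

*Proof.* Here $p=1$, $\sigma=0$, $t_k=1$, and $\ell_k=\|z_k-z_{k-1}\|\le d$ is nonincreasing. Let $C'\ge1$ be the constant of Theorem 4.2. For $k>2C'$, apply that theorem with $\delta=2C'/k$. This tolerance lies in $[a^2,a]$ only if $k\in[b,b^2]$ with $b=2C'/a$. For $k\le2C'$ the bound with $C=2C'$ is trivial. □

Every firmly nonexpansive map on $\mathbb R^n$ is a resolvent. So the corollary also covers the Douglas–Rachford iteration on definable families, whenever it has a fixed point.

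## 5 The number of windows

**Theorem 5.1.** *Suppose that the family in Theorem 4.2 is semialgebraic and has $m$ parameters.*

1. *The conclusion of Theorem 4.2 holds, for a suitable $C$, with $E$ replaced by a union of at most $m+n+2$ intervals $[a^C,a]$, $0<a<1$.*
2. *Suppose that, for $\theta\in\Theta$, the relation $v\in T_\theta(x)$ is equivalent to a Boolean combination of polynomial inequalities in $(\theta,x,v)$ of degree at most $b$, where $b\ge2$. Then Theorem 4.2 holds with*
$$
W=\mathcal O\Big((m+n)\,n\log b\,\big(n\log b+\log(m+n)\big)\Big),
$$
*and the implied constant is absolute.*

*Proof.* Every semialgebraic family has a description as in item 2, for some $b$. Let $m'=m+n+2$. By (10), $u=G_\pi y$ means $\beta u\in T_\theta(x^*+d(y-u))$. Thus $\tau\in\mathcal P_\pi$ is expressed by an existential formula with $6n+1$ quantified variables, namely $g$, the $x_i$ and the $G_\pi x_i$. Its polynomials have degree at most $\max\{2b,5\}$.

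Eliminating one block of $k$ quantified variables from a formula of degree $b'$ produces polynomials of degree $b'^{\,\mathcal O(k)}$ [1, Theorem 14.16]. So $\mathcal P_\pi$ is described by the signs of finitely many polynomials

$$
P(\pi,\tau)=\sum_i c_i(\pi)\tau^i
$$

of degree at most $D=b^{\mathcal O(n)}$. Let $\mathcal R$ be the finite set of quotients $c_j/c_i$ of their non-zero coefficients.

Each $\alpha\in\mathcal A_\pi$ is a root of some $P(\pi,\cdot)$ that is not identically zero. At a root, the largest term is at most $D$ times another term in absolute value. Hence there are $r\in\mathcal R$ and an integer $1\le i\le D$ with

$$
\alpha^i/D\le|r(\pi)|\le D\alpha^i .
$$

If $\alpha\ge D^2$, it follows that $\alpha^{1/2}\le|r(\pi)|\le\alpha^{2D}$.

Take integers $K,e\ge1$ with $(e+1)^K>(KeD+1)^{m'}$. Let $\xi_0$ be given by Lemma A.1, and put $\alpha_0=\max\{D^2,\xi_0^2\}$. The elements $\alpha\ge\alpha_0$ of $\mathcal A_\pi$ then lie in at most $K-1$ intervals $[\xi^{1/(2D)},\xi^{2(e+1)}]$. So (11) is covered by at most $K-1$ intervals $[a^{80D(e+1)},a]$.

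For item 1, take $K=m'+1$ and $e=(KD)^{m'}$. For item 2, take $e=1$ and $K=\mathcal O(m'\log(m'D))$, and cover each interval by $\mathcal O(\log D)$ windows. □

For monotone linear complementarity problems in $n$ variables we have $m=n^2+n$ and $b=2$, so $W=\mathcal O(n^4)$. For monotone quadratic maps we have $m=\mathcal O(n^3)$ and $b=3$, so $W=\mathcal O(n^5)$. The latter class includes the optimality systems of convex quadratically constrained quadratic programs.

We now show that item 1 is sharp in the plane, up to the additive constant. Let $p$ be an integer, and let $R$ be the rotation of $\mathbb R^2$ by a right angle. Choose nondecreasing piecewise polynomial functions $\varphi,f$ of class $C^p$ such that:

- $\varphi=0$ on $[0,2]$ and $\varphi=1$ on $[3,\infty)$;
- $f=0$ on $[0,1]$, $f$ is constant on $[4,\infty)$, and $f'>0$ on $[2,3]$.

After multiplying $f$ by a large constant, we have $4f(r)f'(r)\ge r^3\varphi'(r)^2$ for all $r$. Define

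$$
H(x)=\varphi(r)Rx+f(r)\,x/r,\qquad r=\|x\|,
$$

with $H(0)=0$. In the polar frame, the symmetric part of $DH$ has diagonal entries $f'$ and $f/r$, and off-diagonal entry $r\varphi'/2$. So $H$ is monotone. It is also semialgebraic, it vanishes on the unit ball, and its derivatives of orders $1,\dots,p$ are bounded.

**Theorem 5.2.** *Given an integer $p\ge1$, and $\sigma$ and $\varrho$, there is $\gamma>0$ with the following property. Let $m\in\{1,2,\dots,\infty\}$, $\rho_0=1$, $\rho_1\le\gamma$, and $0<\rho_j\le\rho_{j-1}^4$ for $1\le j\le m$. Define*

$$
F(x)=\sum_{j=1}^m\omega_j\rho_jH(x/\rho_j),\qquad \omega_j=\rho_j^p/\rho_{j-1}.
$$

*Then $F$ is monotone and of class $C^p$, with $F(0)=0$ and $\|D^pF\|\le1$. Every large-step sequence for $F$ with $x^*=0$, $c=d=\|z_0\|=1$ and $k(\rho_j/30)<\infty$ satisfies*

$$
N(\rho_j/30)\ge\gamma\,(\rho_{j-1}/\rho_j)^2 .
$$

*Proof.* Constants denoted by $C$ depend only on $p,\sigma,\varrho$. For small $\gamma$ we have $\omega_{j+1}\le\omega_j/2$, $\rho_j/\rho_{j-1}\le\rho_1$ and $\sum_j\rho_j/\rho_{j-1}\le2\rho_1$. The derivatives of orders $1,\dots,p$ of the $j$-th term are bounded by $C\rho_j/\rho_{j-1}$. This proves the first assertion.

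The terms with index less than $j$ vanish on the ball of radius $\rho_{j-1}$, and $\langle H(x),Rx\rangle=\varphi(r)r^2\ge0$. Hence

$$
\begin{aligned}
&\|F(x)\|\le C\omega_j\|x\|,\quad \langle F(x),x\rangle\le C\omega_j\rho_j\|x\| &&\text{if }\|x\|\le\rho_{j-1},\\
&\|F(x)\|\ge\omega_j\|x\| &&\text{if }\|x\|\ge3\rho_j .
\end{aligned} \tag{13}
$$

In particular, $\|F(x)\|\le C\rho_1\|x\|^p$ on the unit ball. By (2), (3) and $\|F(\hat x_k)\|\le\|F(z_{k-1})\|$,

$$
\|F(\hat x_k)\|\le2\ell_k^p\le C\|F(z_{k-1})\| . \tag{14}
$$

For small $\gamma$, it follows that $\ell_k\le\|z_{k-1}\|/10$. Therefore $\|z_k\|$ and $\|\hat x_k\|$ are at least $0.8\|z_{k-1}\|$, and $\|x_k\|\le1.1\|z_{k-1}\|$.

Put $r=\rho_{j-1}$. While $\|z_{k-1}\|\ge r/10$, (13) and (14) give $2\ell_k^p\ge0.08\rho_j^p$, so $\ell_k\ge\rho_j/25$. Thus $\|z_k\|$ must fall below $r/10$ before iteration $k(\rho_j/30)$.

While $r/10\le\|z_{k-1}\|\le r/3$, the same relations give $\ell_k\le C\rho_j$ and $\lambda_k\le C\rho_j^{1-p}$. Test the inclusion $v_k\in F^{[\varepsilon_k]}(x_k)$ at the point $2x_k$, whose norm is less than $r$:

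$$
\langle x_k,v_k\rangle\le\varepsilon_k+\langle x_k,F(2x_k)\rangle\le\varepsilon_k+C\rho_j^{p+1}.
$$

Consequently,

$$
\|z_{k-1}\|^2-\|z_k\|^2\le2t_k\lambda_k\big(\langle x_k,v_k\rangle+\ell_k\|v_k\|\big)\le Ct_k\rho_j^2 .
$$

The first iterate with norm at most $r/3$ has norm at least $0.8r/3$. Summing from there until the norm falls below $r/10$ proves the bound. □

Sequences to which the theorem applies exist: take exact proximal steps with $t_k=1$ and $\lambda_k\ell_k^{p-1}=1$. The theorem has three consequences.

**i)** For finite $m$, the maps $F$ form a semialgebraic family with $m$ parameters. Given $C\ge1$, take $\rho_1$ small and $\rho_j=\rho_{j-1}^{2C+4}$ for $j\ge2$. Each tolerance $\rho_j/30$ violates $N(\delta)\le C/\delta$, and no interval $[a^C,a]$ contains two of them. So $m$ intervals are necessary, while Theorem 5.1 allows $m+4$.

**ii)** For $m=1$, the bound $C/\delta$ fails whenever $C\rho_1^2/\gamma<\delta\le\rho_1/30$. Up to constants, this is a full window, and (4) is attained at its upper end.

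**iii)** For $m=\infty$, no constant $C$ and finite set of windows will do. Definability therefore cannot be replaced by smoothness of order $p$.

## 6 The primal-dual interior point method

Let $\Omega=\mathbb R^{n-M}\times\mathbb R^M_+$ and $T=F+\mathbf N_\Omega$. As in [17], $F$ is monotone on $\Omega$ and its Jacobian is $L$-Lipschitz there. We consider Algorithm 1 of [17], with its parameters $\theta=\beta=1/2$, initialized in its neighborhood $\Phi_{1/2}\le1/2$ with $\mu_0L=\sqrt{2\nu_0^3}$.

We recall what is needed, writing $x_k$ for the whole primal iterate and $y_k$ for its last $M$ components. Put

$$
r=\sqrt M+\tfrac12,\qquad h=\frac1{24r},\qquad t=\frac h{1+h},\qquad a_k=\nu_k^{-1/2}.
$$

Iteration $k$ takes one Newton step and obtains $x_k\in\Omega$ and $s_k>0$. Define

$$
v_k=F(x_k)-(0,s_k),\quad \varepsilon_k=\langle y_k,s_k\rangle,\quad \lambda_k=\frac{\sqrt2}{La_{k-1}},\quad w_k=\frac{\|x_k-z_{k-1}\|}{a_{k-1}},
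$$

and let $w_0=\|x_0-z_0\|/a_0$. By [17, Lemmas 4.1 and 4.3, Proposition 6.1 and the proof of Lemma 5.2], we have $v_k\in T^{[\varepsilon_k]}(x_k)$. Moreover, with $e_k=\lambda_kv_k+x_k-z_{k-1}$,

$$
\|x_k-x_{k-1}\|\le a_{k-1},\qquad \|e_k\|\le a_{k-1},\qquad \|e_k\|^2+2\lambda_k\varepsilon_k\le2r^2a_{k-1}^2 . \tag{15}
$$

One of two updates follows.

**2.a)** If $w_k\le\sqrt8\,r$, then $z_k=z_{k-1}$ and $a_k=a_{k-1}/(1+h)$.

**2.b)** Otherwise, $z_k=z_{k-1}-t\lambda_kv_k$ and $a_k=(1+h)a_{k-1}$.

**Theorem 6.1.** *Suppose that the operators $T$ above range over a definable family, with $n$ and $M$ fixed. There are $C$ and $W$, depending only on the family, with the following property.*

*For every solvable instance and every $z_0$ at distance $d>0$ from its solution set, there is a union $E$ of at most $W$ windows such that, for each $\delta\in(0,1)\setminus E$, some iteration*

$$
k\le C\Big(\frac1\delta+\log\Big(2+w_0+\frac1{d\sqrt{\nu_0}}\Big)\Big)
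$$

*satisfies*

$$
\|F(x_k)-(0,s_k)\|\le CLd^2\delta^2,\qquad \langle y_k,s_k\rangle\le CLd^3\delta^3 .
$$

*For semialgebraic families, the counts of Theorem 5.1 apply.*

*Proof.* We first bound $w_k$ from above. By (15), $w_{k+1}\le\|x_k-z_k\|/a_k+1$. After step 2.a), this gives

$$
w_{k+1}\le(1+h)\sqrt8\,r+1\le2/t .
$$

After step 2.b) we have $x_k-z_k=(1-t)(x_k-z_{k-1})+te_k$, so

$$
w_{k+1}\le(1-t)w_k+2 .
$$

Hence $w_k\le3/t\le78r$ for all $k>k_0$, where $k_0=\mathcal O(t^{-1}\log(2+w_0))$.

By (15), every iteration of type 2.b) satisfies (1) with $\sigma=1/2$. Also $\lambda_k\ell_k=\sqrt2w_k/L$. So the iterations of type 2.b) after $k_0$ form a large-step sequence with

$$
p=2,\qquad c=4r/L,\qquad \varrho=28 .
$$

This sequence starts within distance $d$ of the solution $x^*$ nearest to $z_0$. Let $E$ be given by Theorem 4.2, and take $\delta\notin E$.

Suppose that $a_{i-1}>\delta d$ for all $k_0<i\le k$. Each iteration of type 2.b) in this range has $\ell_i>\delta d$, so there are $\mathcal O(1/\delta)$ of them. By the update rule for $a_i$, among the first $k-1$ iterations those of type 2.a) outnumber those of type 2.b) by at most

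$$
\log^+\!\big(a_0/(\delta d)\big)\big/\log(1+h).
$$

Therefore, within the stated number of iterations there is a $k>k_0$ with $a_{k-1}\le\delta d$. At this iteration, (15) gives

$$
\|v_k\|\le\frac{(w_k+1)La_{k-1}^2}{\sqrt2},\qquad \varepsilon_k\le\frac{r^2La_{k-1}^3}{\sqrt2},
$$

which concludes the proof. □

For the same accuracies, the pointwise estimate of [17, Theorem 7.4] requires a number of iterations of order $\delta^{-2}$.

## A Scales of rational functions

**Lemma A.1.** *Let $\mathcal R$ be a finite set of quotients of polynomials of degree at most $D$ in $m'$ variables. Let $K,e\ge1$ be integers with $(e+1)^K>(KeD+1)^{m'}$. There is $\xi_0>1$ such that, for every $\pi\in\mathbb R^{m'}$, the values $|r(\pi)|\ge\xi_0$, with $r\in\mathcal R$ defined at $\pi$, are covered by at most $K-1$ intervals $[\xi,\xi^{e+1}]$ with $\xi\ge\xi_0$.*

*Proof.* Take $r_i=f_i/g_i\in\mathcal R$, $i=1,\dots,K$. The $(e+1)^K$ polynomials

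$$
\prod_if_i^{\,j_i}g_i^{\,e-j_i},\qquad j\in\{0,\dots,e\}^K,
$$

have degree at most $KeD$. They lie in a space of dimension at most $(KeD+1)^{m'}$, so they are linearly dependent. This gives a non-trivial relation

$$
\sum_j\gamma_j\prod_ir_i^{\,j_i}=0 .
$$

Fix one such relation for each of the finitely many $K$-tuples. Choose $\xi_0$ larger than all the ratios $\sum_j|\gamma_j|\big/\min_{\gamma_j\ne0}|\gamma_j|$.

If the conclusion fails at $\pi$, greedy covering produces values $\xi_i=|r_i(\pi)|$, $i=1,\dots,K$, with $\xi_1\ge\xi_0$ and $\xi_{i+1}>\xi_i^{e+1}$. By induction, $\prod_{l<i}\xi_l^e\le\xi_i/\xi_1$. So any two distinct monomials in the relation differ in absolute value by a factor of at least $\xi_1$. The largest monomial with a non-zero coefficient then cannot be cancelled by the others, a contradiction. □
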